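# Robust Reinforcement Learning without a Fail State

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free guarantees for total variation robust reinforcement learning (RL) with general function approximation assume a fail state, that is, an absorbing state with zero reward. This assumption caps the robust value at $1/\rho$, where $\rho$ is the radius, however long the horizon is. We determine what can be learned without it in arbitrarily large state spaces. A memoryless policy learned from nominal data can lose a constant fraction of the optimal robust value, even with unlimited data. We give an algorithm whose policy has memory and avoids this loss. Over $T$ deployment steps, its loss per step is $(\log|\mathcal F|/T)^{\theta}$ up to logarithmic factors, where $\mathcal F$ is the value class, and we prove a matching lower bound. The exponent $\theta$ is explicit and positive under realizability alone. It rises to $1/2$, through a phase transition, as the nominal dynamics become more likely to return to the region covered by the data.

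## 1 Introduction

A policy trained on data from one system is usually deployed on a slightly different one. The robust Markov decision process (RMDP) of Iyengar (2005) and Nilim and El Ghaoui (2005) addresses this by judging a policy against every model in an uncertainty set. Panaganti et al. (2022) showed that, for the total variation (TV) set, a near-optimal robust policy can be learned from nominal offline data with general function approximation. Their algorithm is Robust Fitted Q-Iteration (RFQI).

The TV robust Bellman operator contains the minimum of the value function over all states. RFQI disposes of this term by assuming a *fail state*, which makes the minimum zero. The assumption changes the problem considerably, because nature can then destroy the system with probability $\rho$ at each step. With discount $\gamma=0.99$ and radius $\rho=0.5$, as in most of the RFQI experiments, every policy has robust value below $2$ on a scale of $100$. A TV guarantee about long-run performance is therefore informative only for systems that have no fail state. These are the subject of this paper. We outline the closest work here and give further credits in Appendix E.

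**Robust RL with function approximation:** The fail state, or the related assumption that the minimal value vanishes, is used in much of the later work on TV uncertainty (Panaganti et al., 2024; Liu and Xu, 2024; Lu et al., 2024; Ghosh et al., 2025, 2026). Results that avoid it use tabular or linear structure (Panaganti and Kalathil, 2022; Wang et al., 2024), or require coverage of the perturbed models (Blanchet et al., 2023). Since nature may move to any state, that coverage coefficient grows with the number of states. Lu et al. (2024) showed that interaction with the nominal model alone cannot succeed in general.

**Learning against nature:** Lim et al. (2013) and Wei et al. (2017) attain the maximin value by learning while the adversary acts. Their bounds grow with the number of states. The extension to function approximation by Jin et al. (2022) needs an eluder-type dimension to be small.

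**Removing the Fail State: Challenges and Our Contributions:** There are three difficulties.

$(i)$ Nature can restart the system at a state about which the data say nothing. *How can a policy do well there?*

$(ii)$ The transitions seen during deployment are themselves perturbed. *How can they be used to compare candidate value functions?*

$(iii)$ The minimal value is unknown, and searching the state space for it is infeasible. *How can it be attained?*

We use the offline data to discard candidate value functions, and run exponential weights over the survivors during deployment. A sampled candidate stays in control only while it predicts more than the weighted consensus, by a margin that grows geometrically. The main technical observation is that the TV constraint makes this rule almost free for the true value function, whatever nature does.

Let $A$ be the number of actions. Let $\nu\le1-\rho$ bound the probability that one nominal step fails to reach the region covered by the data, with $\nu=1-\rho$ standing for no coverage assumption. We prove that the minimax loss per step is $(\log|\mathcal F|/T)^\theta$ up to logarithmic factors, where
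$$
\theta=\left(2+\frac{\big(\log(\gamma A(\nu+\rho))\big)_+}{\log(1/(\gamma\nu))}\right)^{-1},\qquad \theta=\tfrac12\ \text{ if }\nu=0. \tag{1}
$$
For memoryless policies, the minimax loss per step is bounded away from zero. To our knowledge, this is the first guarantee for TV robust RL with an arbitrary value class that needs no fail state and has no dependence on the number of states.

**Notations:** We write $(x)_+=\max\{x,0\}$ and $\langle q,v\rangle=\sum_x q(x)v(x)$. The mass of a measure $q$ is $|q|$, and inequalities between measures are pointwise. For $f:\mathcal S\times\mathcal A\to\mathbb R$, let $V_f(s)=\max_af(s,a)$ and let $\pi_f$ be a fixed deterministic greedy policy.

## 2 Preliminaries

The state space $\mathcal S$ is finite but arbitrarily large, and $|\mathcal A|=A\ge2$. The reward $r(s,a)\in[0,1]$ is known, the discount is $\gamma\in(0,1)$, and the initial distribution is $d_0$. The nominal model $P^o$ is unknown.

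**Robust Markov Decision Process:** For $\rho\in(0,1)$, let
$$
\mathcal P_{s,a}=\{P\in\Delta(\mathcal S):\tfrac12\|P-P^o_{s,a}\|_1\le\rho\},\qquad \mathcal P=\otimes_{s,a}\mathcal P_{s,a}.
$$
The robust Bellman operator is $(\mathcal Tf)(s,a)=r(s,a)+\gamma\min_{P\in\mathcal P_{s,a}}\langle P,V_f\rangle$. It has a unique fixed point $Q^*$. The optimal robust value is $J^*=\langle d_0,V_{Q^*}\rangle$, and the stationary policy $\pi_{Q^*}$ attains it (Iyengar, 2005).

**The RFQI operator:** Define
$$
\sigma(P,v)=\min\{\langle q,v\rangle:0\le q\le P,\ |q|=1-\rho\}=\max_{\eta}\big\{(1-\rho)\eta-\langle P,(\eta-v)_+\rangle\big\}. \tag{2}
$$
Every feasible $q$ gives at least the value of every $\eta$. Equality holds when $\eta$ is a $(1-\rho)$-quantile of $v$ and $q$ keeps the lowest values of $v$. The operator that RFQI iterates is
$$
(\mathcal T_0f)(s,a)=r(s,a)+\gamma\,\sigma(P^o_{s,a},V_f).
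$$
It is a $\gamma(1-\rho)$-contraction in the supremum norm. Let $Q^\circ$ be its fixed point, and put
$$
W=V_{Q^\circ},\qquad m^*=\min_sW(s),\qquad H=\frac1{1-\gamma+\gamma\rho}.
$$
Then $0\le Q^\circ\le H$ and $1\le H\le1/\rho$. A fail state forces $m^*=0$.

## 3 Offline Robust Reinforcement Learning without a Fail State

The learner receives $N$ independent samples $(s_i,a_i,s_i')$, with $(s_i,a_i)\sim\mu$ and $s_i'\sim P^o_{s_i,a_i}$. It outputs a policy, which may randomize and remember the past.

The policy is deployed for $K\ge1$ episodes. Each episode starts from $d_0$ and ends, observably, with probability $1-\gamma$ after each step. If it continues, the next state is drawn from an element of $\mathcal P_{s,a}$. Nature chooses that element as a function of the dataset and the trajectory so far, including the current action. Set
$$
T=\frac K{1-\gamma},\qquad \mathrm{Reg}=KJ^*-\inf_{\text{nature}}\mathbb E[\text{total reward}].
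$$
Thus $T$ is the expected number of steps. For $K=1$, $\mathrm{Reg}$ bounds the robust suboptimality $J^*-J^\pi$ studied by Panaganti et al. (2022). Our upper bound holds against adaptive nature, while our lower bounds use a single stationary model in $\mathcal P$.

As in RFQI, we use a finite value class $\mathcal F$, with $|\mathcal F|\ge2$, and a finite dual class $\mathcal G$. Both consist of functions $\mathcal S\times\mathcal A\to[0,H]$. Define
$$
y_{f,g}(s,a,s')=r(s,a)+\gamma\big[(1-\rho)g(s,a)-(g(s,a)-V_f(s'))_+\big],
$$
and let $(\mathcal T_gf)(s,a)$ be its mean under $s'\sim P^o_{s,a}$. By (2), $\mathcal T_gf\le\mathcal T_0f$.

**Assumption 1 (Realizability).** $Q^\circ\in\mathcal F$.

This is automatic if $\mathcal T_0\mathcal F\subseteq\mathcal F$, since a finite set preserved by a contraction contains its fixed point.

**Assumption 2 (Approximate completeness and dual realizability).** For each $f\in\mathcal F$, there are $u\in\mathcal F$ and $g\in\mathcal G$ with $\|u-\mathcal T_0f\|_{1,\mu}\le\varepsilon_0$ and $\|\mathcal T_gf-\mathcal T_0f\|_{1,\mu}\le\varepsilon_0$.

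This is the $L^1$ form of Assumptions 2 and 4 of Panaganti et al. (2022). For a measure $q$ on $\mathcal S$, let $d^q_\pi$ be the discounted occupancy of $\pi$ under $P^o$ started from $q$, normalized to have mass $|q|$.

**Assumption 3 (Recovery, with parameter $\nu\in[0,1-\rho]$).** For each $(s,a)$, there is a measure $P^c_{s,a}\le P^o_{s,a}$ of mass at least $1-\nu$ such that $d^{P^c_{s,a}}_\pi\le C\mu$ for every stationary $\pi$.

This is the concentratability condition of RFQI, applied to a $(1-\nu)$ part of each nominal transition. Any number of states may have zero probability under $\mu$. The pushforward condition of Munos (2003) and Xie and Jiang (2021) gives $\nu=0$.

**The endpoint $\nu=1-\rho$.** Here our upper bound uses no data and needs only Assumption 1. In that case we adopt the conventions $P^c=0$, $\widehat{\mathcal F}=\mathcal F$ and $\alpha=0$, where the last two objects are defined in Section 4.2.

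## 4 Robust Elimination and Hedging: Algorithm and Main Results

### 4.1 The Two Parts of the Robust Value

**Proposition 1.** We have $Q^*=Q^\circ+\frac{\gamma\rho}{1-\gamma}m^*$. Hence
$$
KJ^*=K\langle d_0,W\rangle+\gamma\rho\,m^*T. \tag{3}
$$

So $Q^\circ$ has the correct greedy policy with or without a fail state. The first term of (3) is at most $1/\rho$ per episode. The second term, which a fail state removes, is the only one that can be of the order of the horizon. It depends on the single worst state, and accuracy on average under $\mu$ does not secure it.

### 4.2 Eliminating Candidates using Offline Data

Write $\widehat{\mathbb E}$ for the empirical mean. Put $\xi=H\sqrt{8\log(4|\mathcal F|^2|\mathcal G|/\delta)/N}$ and $\tau=\varepsilon_0+3\xi$. As in RFQI, let $\hat g_f$ maximize $\widehat{\mathbb E}[y_{f,g}]$ over $g\in\mathcal G$. We keep the candidates
$$
\widehat{\mathcal F}=\Big\{f\in\mathcal F:\ \max_{u\in\mathcal F}\widehat{\mathbb E}\big[\operatorname{sign}(f-u)\,(f-y_{f,\hat g_f})\big]\le\tau\Big\}. \tag{4}
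$$

**Lemma 1.** Under Assumptions 1–3, with probability at least $1-\delta$, we have $Q^\circ\in\widehat{\mathcal F}$ and
$$
\langle P^c_{s,a},|V_f-W|\rangle\le\alpha:=\frac{4C\tau}{1-\gamma}\qquad\text{for all }f\in\widehat{\mathcal F}\text{ and all }(s,a). \tag{5}
$$

### 4.3 Hedging during Deployment

Deployment is divided into phases of at most $j$ steps, where $j\ge1$ is a parameter. If $\nu=0$, take $j=1$ and read $0^0=1$. Define
$$
\beta=\gamma\nu,\qquad\Gamma=\gamma A(\nu+\rho),\qquad\Lambda=A\sum_{i=0}^{j-1}\Gamma^i,
$$
$$
B=j+H,\qquad b_i=H\beta^{j-i}\ \ (0\le i\le j),\qquad\lambda=\frac1B\sqrt{\frac{\log|\mathcal F|}{8\Lambda T}}.
$$

---

**Algorithm 1: Robust Elimination and Hedging (REH)**

**Initialize:** Compute $\widehat{\mathcal F}$ by (4). Let $p_1$ be uniform on $\widehat{\mathcal F}$, and set $m_0\equiv H$ and $c_1\equiv0$.

**For** each phase $k=1,2,\dots$, starting at the current state $x_k$:

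1. **Consensus.** Set $m_k(f)=\min\{m_{k-1}(f),V_f(x_k)\}$, $\ \eta_k=\langle p_k,m_k\rangle$, and
$$U_k(s)=\sum_fp_k(f)\max\{V_f(s),m_k(f)\}.$$
2. **Act.** Draw $f\sim p_k$ and follow $\pi_f$. End the phase after its $i$-th step if the episode has ended, or if the new state $s_i$ satisfies $V_f(s_i)\le U_k(s_i)+b_i$. Let $n_k$ be the length of the phase and $R_k$ its total reward.
3. **Score.** Set $c_{k+1}\equiv0$ if the episode ended, and $c_{k+1}(f)=\max\{V_f(x_{k+1}),m_k(f)\}$ otherwise. Set
$$y_k=R_k-\gamma\rho\,n_k\eta_k+\langle p_k,c_{k+1}\rangle.$$
4. **Update.** Let $E_k$ be the set of candidates that would have taken the same actions and stopping decisions along this phase. Set $p_{k+1}(f)\propto p_k(f)e^{-\lambda\ell_k(f)}$, where
$$\ell_k(f)=\frac{(B-y_k)\mathbf 1\{f\in E_k\}}{p_k(E_k)+\lambda B}+c_k(f)+n_k\big(1-\gamma\rho\,m_k(f)\big).$$

---

Since $b_j=H$, every phase has $n_k\le j$. The algorithm evaluates functions only at observed states and never minimizes over $\mathcal S$.

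**Theorem 1.** Under Assumptions 1–3, with probability at least $1-\delta$ over the dataset, REH satisfies
$$
\mathrm{Reg}\le H+H\beta^jT+6(j+H)\sqrt{\Lambda\,T\log|\mathcal F|}+13j^2\beta^{1-j}\alpha T.
$$
For $\nu=1-\rho$, the bound holds with $\alpha=0$ under Assumption 1 alone.

*Remark 1.* For $\nu=0$ and $K=1$, the theorem gives
$$
(1-\gamma)(J^*-J^\pi)\le O\!\left(\frac{C}{1-\gamma}\Big(\varepsilon_0+H\sqrt{\tfrac{\log(|\mathcal F||\mathcal G|/\delta)}{N}}\Big)+H\sqrt{(1-\gamma)A\log|\mathcal F|}\right).
$$
The first term has the form of the RFQI guarantee. The second is the cost of having no fail state. It vanishes as the horizon grows, and Theorem 2 shows that offline data cannot remove it.

### 4.4 Lower Bounds and the Minimax Rate

Call a policy *memoryless* if its action distribution depends only on the dataset, the time and the current state.

**Theorem 2.** Let $\gamma\ge1/2$. Take integers $j\ge0$ and $D\ge1$ with $D\le\beta^j\bar n$, where $\bar n=\gamma\rho T/(j+3)$. For each claim below, there is a family of RMDPs sharing $r,d_0,\mu,\mathcal F,\mathcal G$. Its members satisfy Assumptions 1–3 with $\varepsilon_0=0$ and $C=3A$, as well as $\mathcal T_0\mathcal F\subseteq\mathcal F$ and $d^{d_0}_\pi\le3A\mu$ for all $\pi$. The classes satisfy
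$$
\log|\mathcal F|,\ \log|\mathcal G|\le\begin{cases}D\log A,&j=0,\\ Dj(j+2)\log(A\lceil j/\nu\rceil),&j\ge1.\end{cases}
$$
For a universal $c_0>0$ and every $N$, the following hold.

(a) On some member, any given learner has expected regret at least
$$
c_0(1-\rho)\min\Big\{\beta^j\bar n,\ \sqrt{D\,\bar n\,\Gamma_j}\Big\},\qquad\text{where }\Gamma_0=A\text{ and }\Gamma_j=\Gamma^j\text{ for }j\ge1.
$$

(b) For $j=0$, any learner that outputs a memoryless policy has expected regret at least $c_0\rho(1-\rho)T$ on some member.

Together, the two theorems give our main result.

**Theorem 3 (Minimax rate).** Fix $A$, $\rho$ and $\nu\in[0,1-\rho]$. There is $c=c(A,\rho,\nu)$ such that the following holds for all $\gamma\in[1/2,1)$, $K\ge1$ and $c\log^3T\le L\le T/c$, with $\theta$ given by (1).

(a) Under the hypotheses of Theorem 1, if $\log|\mathcal F|\le L$ and $\alpha\le L/T$, then REH with a suitable $j$ satisfies, with probability at least $1-\delta$,
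$$\mathrm{Reg}\le c\,T(L/T)^\theta\log^2(T/L).$$

(b) There is a family as in Theorem 2, with $\log|\mathcal F|,\log|\mathcal G|\le L$, on which every learner with any number of samples has worst-case expected regret at least
$$\frac{T(L/T)^\theta}{c\log^2(T/L)}.$$

*Remark 2.* When $\varepsilon_0=0$, the condition $\alpha\le L/T$ needs a sample size that is polynomial in the parameters and independent of $|\mathcal S|$.

*Remark 3.* For $\nu>0$, the exponent equals $1/2$ exactly when $\gamma A(\nu+\rho)\le1$. Above this threshold it is strictly smaller.

*Remark 4.* Suppose one deletes the fail state from the assumptions of RFQI, takes completeness to be exact, and adds nothing. The minimax rate is then the one for $\nu=1-\rho$, because the hard instances satisfy those assumptions. REH attains this rate without data. In the worst case, coverage from $d_0$, completeness and the dual class therefore do not improve the exponent.

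### 4.5 Proof Sketch

*Step 1:* A perturbed transition shares mass $1-\rho$ with the nominal one, and at most $\nu$ of the shared mass is uncovered. Replacing $W$ by the consensus when they differ by at most $b_{i+1}$ thus costs about $\gamma\nu b_{i+1}=b_i$. These costs telescope, so a phase controlled by $Q^\circ$ loses only $b_0=H\beta^j$, plus estimation error.

*Step 2:* A phase rarely continues after a covered transition. The other transitions have mass at most $\nu+\rho$. The variance of the importance weights therefore grows by the factor $\Gamma$ per step.

*Step 3:* The terms $c_k$ make the learner's losses telescope to its actual reward. The term in $m_k$ favors candidates with a high minimal value, and credits $Q^\circ$ with the second term of (3).

*Step 4:* For the lower bound, nature spends its budget on decoy states that cannot be told apart from valuable ones. Each test of a guess then costs reward, and this produces the same factor $\Gamma$.

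## 5 Conclusion

The fail state can be removed from TV robust RL with general function approximation, provided the learned policy has memory. Theorem 3 gives the exact exponent of the resulting loss.

Several questions remain. REH enumerates $\mathcal F$, so the guarantee is statistical rather than computational. The constants in the two bounds do not match in their dependence on $\rho$. We have also not shown that the offline sample size in Remark 2 is optimal.

# Appendix

## A Useful Technical Results

**Lemma 2 (Exponential weights; see Auer et al., 2002).** Let $p_1$ be uniform on $\widehat{\mathcal F}$ and $p_{k+1}\propto p_ke^{-\lambda\ell_k}$, with $\ell_k\ge0$. For every finite sequence of losses and every $f\in\widehat{\mathcal F}$,
$$
\sum_k\big(\langle p_k,\ell_k\rangle-\ell_k(f)\big)\le\frac{\log|\widehat{\mathcal F}|}\lambda+\frac\lambda2\sum_k\langle p_k,\ell_k^2\rangle.
$$
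Moreover, $p_k-p_{k+1}\le\lambda p_k\ell_k$ pointwise.

The last claim holds because the normalizing constant is at most one and $e^{-x}\ge1-x$.

**Lemma 3 (Overlap).** For each $P\in\mathcal P_{s,a}$, there is a measure $q\le\min\{P,P^o_{s,a}\}$ with $|q|=1-\rho$. Under Assumption 3 or the endpoint convention,
$$|(q-P^c_{s,a})_+|\le\nu\qquad\text{and}\qquad|(P-P^c_{s,a})_+|\le\nu+\rho.$$

*Proof.* The measure $\min\{P,P^o_{s,a}\}$ has mass at least $1-\rho$, so a multiple of it serves as $q$. Under Assumption 3, use $(q-P^c)_+\le P^o-P^c$ and $(P-P^c)_+\le(P-P^o)_++(P^o-P^c)$. At the endpoint, the two masses are $1-\rho=\nu$ and $1=\nu+\rho$. ∎

## B Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* For $P\in\mathcal P_{s,a}$ and $q$ as in Lemma 3,
$$\langle P,v\rangle\ge\langle q,v\rangle+\rho\min v\ge\sigma(P^o_{s,a},v)+\rho\min v.$$
Equality is attained by taking the minimizer in (2) and adding mass $\rho$ at a minimizer of $v$. Hence $\mathcal Tf=\mathcal T_0f+\gamma\rho\min V_f$. For a constant $x$, it follows that
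$$\mathcal T(Q^\circ+x)=Q^\circ+\gamma(1-\rho)x+\gamma\rho(m^*+x).$$
This equals $Q^\circ+x$ when $x=\gamma\rho m^*/(1-\gamma)$. ∎

*Proof of Lemma 1.* The variables $y_{f,g}$ and $\operatorname{sign}(f-u)(f-y_{f,g})$ lie in $[-2H,2H]$, and there are at most $2|\mathcal F|^2|\mathcal G|$ of them. By Hoeffding's inequality, with probability at least $1-\delta$ all their empirical means are within $\xi$ of their expectations. We work on this event.

Since $\mathcal T_gf\le\mathcal T_0f$, the choice of $\hat g_f$ and Assumption 2 give
$$
\|\mathcal T_0f-\mathcal T_{\hat g_f}f\|_{1,\mu}=\langle\mu,\mathcal T_0f-\mathcal T_{\hat g_f}f\rangle\le\varepsilon_0+2\xi.
$$
For $f=Q^\circ=\mathcal T_0Q^\circ$, the statistic in (4) is therefore at most $\varepsilon_0+3\xi=\tau$. Thus $Q^\circ\in\widehat{\mathcal F}$.

Now take $f\in\widehat{\mathcal F}$, and take $u$ from Assumption 2. Then
$$
\|f-u\|_{1,\mu}\le(\tau+\xi)+\|\mathcal T_{\hat g_f}f-u\|_{1,\mu}\le\tau+3\xi+2\varepsilon_0,
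$$
so $\|f-\mathcal T_0f\|_{1,\mu}\le4\tau$.

Let $e(s)=\max_a|f-Q^\circ|(s,a)$, attained at $a=\pi(s)$. Since $|\sigma(P,v)-\sigma(P,v')|\le\langle P,|v-v'|\rangle$ and $|V_f-W|\le e$,
$$
e(s)\le|f-\mathcal T_0f|(s,\pi(s))+\gamma\langle P^o_{s,\pi(s)},e\rangle.
$$
Iterating this inequality and applying Assumption 3 gives $\langle P^c_{s,a},e\rangle\le4C\tau/(1-\gamma)$. ∎

## C Proof of Theorem 1

Fix a dataset for which the conclusion of Lemma 1 holds, and fix a strategy of nature. At the endpoint $\nu=1-\rho$, that conclusion holds trivially. Let $\mathbb E_k$ denote expectation given everything before the draw in phase $k$. Let $\mathbb E_k^\circ$ also condition on drawing $Q^\circ$.

**Lemma 4 (Growing margin).** $\ \mathbb E_k^\circ[y_k]\ge W(x_k)-H\beta^j-j\alpha$.

*Proof.* Fix $(s,a)$, $P\in\mathcal P_{s,a}$ and $b\ge0$, and take $q$ from Lemma 3. Put $\bar U=\max\{U_k,W-b\}$. Then
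$$W\le\bar U+\min\{b,(W-U_k)_+\}.$$
Since $\bar U\ge\eta_k$, and $P-q$ is a nonnegative measure of mass $\rho$, we have $\langle q,\bar U\rangle\le\langle P,\bar U\rangle-\rho\eta_k$. Since $U_k\ge\sum_fp_k(f)V_f$, inequality (5) gives $\langle P^c_{s,a},(W-U_k)_+\rangle\le\alpha$. Together with $|(q-P^c_{s,a})_+|\le\nu$, these yield
$$
\sigma(P^o_{s,a},W)\le\langle q,W\rangle\le\big\langle P,\max\{U_k,W-b\}\big\rangle-\rho\eta_k+\nu b+\alpha. \tag{6}
$$

Let $s_0=x_k,s_1,\dots$ be the states of the phase and $r_0,r_1,\dots$ its rewards. Define $X_i=W(s_i)-b_i$ for $i<n_k$, and $X_{n_k}=\langle p_k,c_{k+1}\rangle$.

Suppose $i<n_k$. If the episode ends at this step, then $X_{i+1}=0$. Otherwise the stopping rule gives
$$X_{i+1}=\max\{U_k(s_{i+1}),\,W(s_{i+1})-b_{i+1}\}.$$
The action $a_i$ is greedy for $Q^\circ$, so $W(s_i)=r_i+\gamma\sigma(P^o_{s_i,a_i},W)$. Apply (6) with $b=b_{i+1}$ and use $\gamma\nu b_{i+1}=b_i$ to get
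$$
X_i\le r_i-\gamma\rho\eta_k+\mathbb E_k^\circ[X_{i+1}\mid s_0,\dots,s_i]+\alpha.
$$
Summing over the at most $j$ steps gives $X_0\le\mathbb E_k^\circ[y_k]+j\alpha$, which is the claim. ∎

The *record* of a phase consists of its length, its actions, its states, and whether the episode ended. Both $y_k$ and $E_k$ are functions of the record. A record has probability $p_k(E_k)\,w$, where $w$ is the product of the transition and termination probabilities along it. Given that $Q^\circ$ is drawn, it has probability $\mathbf 1\{Q^\circ\in E_k\}\,w$.

Put $\Phi_k=1/(p_k(E_k)+\lambda B)$. Since $\gamma\rho H\le1$, we have $0\le B-y_k\le2B$. Therefore
$$
\mathbb E_k\big[(B-y_k)\mathbf 1\{Q^\circ\in E_k\}\Phi_k\big]\le B-\mathbb E_k^\circ[y_k]. \tag{7}
$$

**Lemma 5 (Importance weights).** $\ \mathbb E_k[\Phi_k]\le\Lambda+\dfrac{2(j-1)\alpha}{\lambda B\,b_1}$.

*Proof.* For the analysis only, mark a transition to $s'\sim P$ from $(s,a)$ as *covered* with probability $\min\{1,P^c_{s,a}(s')/P(s')\}$. Covered transitions have law at most $P^c_{s,a}$. By Lemma 3, uncovered transitions have mass at most $\nu+\rho$.

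Let $\mathcal E$ be the event that the phase continues after some covered transition. For each $f\in\widehat{\mathcal F}$, (5) gives $\langle P^c_{s,a},(V_f-U_k)_+\rangle\le2\alpha$. Continuing requires $V_f-U_k>b_1$, and can happen at most $j-1$ times. By Markov's inequality, $\mathcal E$ has probability at most $2(j-1)\alpha/b_1$. On $\mathcal E$ we use $\Phi_k\le1/(\lambda B)$.

Off $\mathcal E$ we use $\Phi_k\le1/p_k(E_k)$, which cancels the factor $p_k(E_k)$ in the probability of the record. It remains to sum $w$ over marked records outside $\mathcal E$. A record of length $n$ has $A$ choices of action at each step. Each of its first $n-1$ transitions continues the episode and is uncovered, which has total weight at most $\gamma(\nu+\rho)$. Its last transition has total weight at most one. The sum is thus at most $\sum_{n=1}^jA^n(\gamma(\nu+\rho))^{n-1}=\Lambda$. ∎

*Proof of Theorem 1.* All sums run over the phases of the $K$ episodes. Whether phase $k$ occurs is known at its start, so we may replace its terms by their conditional expectations. The expected number of phases is at most $\mathbb E\sum_kn_k=T$.

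*Loss of $Q^\circ$.* If phase $k$ opens an episode, then $c_k(Q^\circ)=0$ and $x_k\sim d_0$. Otherwise,
$$c_k(Q^\circ)-W(x_k)=m_{k-1}(Q^\circ)-m_k(Q^\circ).$$
The sequence $m_k(Q^\circ)$ is nonincreasing and lies in $[m^*,H]$. Hence
$$\mathbb E\sum_k\big(c_k(Q^\circ)-W(x_k)\big)\le H-K\langle d_0,W\rangle.$$
Combining this with (7), Lemma 4 and (3),
$$
\mathbb E\sum_k\ell_k(Q^\circ)\le\mathbb E\sum_k(B+n_k)-KJ^*+H+T(H\beta^j+j\alpha). \tag{8}
$$

*Loss of the learner.* Since $p_k(E_k)\Phi_k=1-\lambda B\Phi_k$, the definition of $y_k$ gives
$$
\langle p_k,\ell_k\rangle\ge B+n_k-R_k-\langle p_k,c_{k+1}-c_k\rangle-2\lambda B^2\Phi_k. \tag{9}
$$
The sum of the last two terms of $\ell_k(f)$ lies in $[0,B]$. Therefore $\ell_k\ge0$, and
$$\langle p_k,\ell_k\rangle\le3B,\qquad\langle p_k,\ell_k^2\rangle\le8B^2\Phi_k+2B^2.$$
The function $c_k$ vanishes for $k=1$ and after the last phase. By Lemma 2,
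$$
\sum_k\langle p_k,c_{k+1}-c_k\rangle=\sum_k\langle p_k-p_{k+1},c_{k+1}\rangle\le\sum_k3\lambda B^2. \tag{10}
$$

*Combining the bounds.* Insert (8)–(10) into Lemma 2 with $f=Q^\circ$:
$$
KJ^*-\mathbb E\sum_kR_k\le H+T(H\beta^j+j\alpha)+\frac{\log|\mathcal F|}\lambda+\lambda B^2\,\mathbb E\sum_k(6\Phi_k+4).
$$
By Lemma 5, $\Lambda\ge2$ and $B/H\le j+1$, the last term is at most
$$8\lambda B^2\Lambda T+12(j^2-1)\beta^{1-j}\alpha T.$$
Substituting $\lambda$ and using $2\sqrt8<6$ completes the proof. ∎

## D Proofs of Theorems 2 and 3

### D.1 The Instances

Write $r=\frac12+\tilde r$. Let $\Delta\in(0,\frac12]$ be a parameter, and put $w_0=(1-\rho)/4$ and $\psi=\gamma w_0\Delta/2$.

**Core.** There are three core states: $z$, $\mathsf{win}$ and $\mathsf{lose}$. Under $P^o$, each moves to $z$. We set $\tilde r=\frac12$ at $\mathsf{win}$ and $\tilde r=0$ at the other two. Let $d_0$ be the point mass at $z$, and let $\mu$ be uniform on the $3A$ core state-action pairs.

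**Gambles.** Certain state-action pairs are *gambles*, and each gamble is good or bad. A gamble has $\tilde r=-\gamma w_0(1+\Delta)/2$. Under $P^o$, it moves to $\mathsf{win}$ with probability $\rho+w_0(1+2\Delta)$ if it is good, and $\rho+w_0$ if it is bad. Otherwise it moves to $\mathsf{lose}$.

**Trees.** There are $D$ trees of depth $j$. Every action at a root has an additional charge of $\beta^j\psi$ subtracted from $\tilde r$. Each tree has its own secret.

If $j=0$, a tree is a single root at which every action is a gamble. The secret is the one good action.

If $j\ge1$, put $I=\lceil j/\nu\rceil$ and $I'=\lceil I\nu/(\nu+\rho)\rceil$. An interior node has one child for each pair in $\mathcal A\times\mathbb Z_I$, and we call the second coordinate the *label*. For each level, the secret specifies one action and one cyclic interval of $I'$ *live* labels. A node is *on track* if its path uses only the secret actions and live labels.

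Interior nodes have $\tilde r=0$, apart from the root charge. Under $P^o$, action $a$ at an interior node leads to:

- a child with action $a$ and a uniformly chosen live label, with probability $\nu$;
- $\mathsf{win}$, with probability $\rho$;
- $z$, with probability $1-\rho-\nu$.

At a leaf, the first action is a gamble, which is good exactly when the leaf is on track. The other actions have $\tilde r=0$ and lead to $\mathsf{lose}$.

Let $\omega\in\Omega$ collect the $D$ secrets. Rewards lie in $[0,1]$. Neither the rewards nor the law of the data depend on $\omega$.

**Values.** The function $h=W-H/2$ is the unique solution of $h(s)=\max_a\{\tilde r(s,a)+\gamma\sigma(P^o_{s,a},h)\}$. In each random transition, $\sigma$ discards mass $\rho$ from $\mathsf{win}$. Apart from any root charge, a good gamble is thus worth $\psi$ and a bad one is worth $-\psi$. Backward induction gives $h(\mathsf{win})=\frac12$, and $h=\beta^{j-l}\psi$ at on-track nodes of level $l\ge1$. Everywhere else, including the roots, $h=0$. Hence $m^*=W(z)=H/2$, and (3) gives $KJ^*=T/2$.

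**Assumptions.** The core is closed under $P^o$, and every nominal transition puts mass at least $1-\nu$ on it. This gives both coverage conditions with $C=3A$.

Let $\mathcal T_0^\omega$ be the operator of instance $\omega$. Let $f_0$ equal $Q^\circ$ on the core, where it does not depend on $\omega$, and zero elsewhere. Define
$$
\mathcal F=\{\mathcal T_0^{\omega_1}\cdots\mathcal T_0^{\omega_{j+1}}f_0:\ \omega_1,\dots,\omega_{j+1}\in\Omega\}.
$$
Each operator preserves the core values, and every path reaches the core within $j+1$ steps. A longer composition therefore depends only on its $j+1$ outermost operators. So $\mathcal F$ is closed under every $\mathcal T_0^\omega$ and contains every $Q^\circ$.

Let $\mathcal G$ contain a pointwise maximizer in (2) for each pair $(\omega,f)$. For $j\ge1$, both classes have size at most $|\Omega|^{j+2}$, and $|\Omega|\le(AI)^{jD}$. For $j=0$, the maximizer need not depend on $f$, so both have size at most $A^D$.

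**The deployed model.** Define $P_\omega$ by making three changes to $P^o$.

- From $z$, move to a uniformly chosen root with probability $\rho$.
- At each gamble, move mass $\rho$ from $\mathsf{win}$ to $\mathsf{lose}$.
- At an interior node, give each of the $I$ labels probability $\nu/I'$, and send the remaining mass to $z$.

In the last case, $I\nu/I'\le\nu+\rho$. The live labels therefore keep their mass $\nu$, and $z$ keeps mass at least $1-\rho-\nu$. Thus $P_\omega\in\mathcal P$. The model $P_\omega$ depends on $\omega$ only through the outcomes of gambles.

### D.2 Proof of Theorem 2

Draw $\omega$ uniformly. The dataset is independent of $\omega$, so we may fix the policy.

**Visits to roots.** Let $n$ be the expected number of root visits, which depends on neither the policy nor $\omega$. From $z$, a root is reached before the episode ends with probability $\phi=\gamma\rho H$, and $1-\phi=(1-\gamma)H$. From a root, a continuing episode returns to $z$ within $j+2$ steps. Hence
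$$
n\ge\frac{K\phi}{1-\gamma^{j+2}\phi}\ge\frac{T\gamma\rho H}{j+2+H}\ge\bar n.
$$

**Regret of one tree.** Fix a tree. Let $Y$ count the arrivals at its leaves along paths whose labels are all live. For $j=0$, $Y$ counts visits to its root. Let $N_+$ and $N_-$ count its good and bad gambles. Then $N_+\le Y$, and
$$\mathbb EY=\beta^jn/D\ge1.$$
Under $P_\omega$, a gamble and its ensuing reward contribute $\pm\psi$ to $\mathbb E\sum\tilde r$. The root charges contribute $-\psi\,\mathbb EY$. The regret against $P_\omega$ equals $-\mathbb E\sum\tilde r$, so it is the sum over the trees of
$$
\psi\,\mathbb E\big[(Y-N_+)+N_-\big]. \tag{11}
$$

**Part (b).** Take $j=0$ and $\Delta=\frac12$. The times of root visits do not depend on the actions, and a memoryless policy acts independently of $\omega$. So $\mathbb EN_-\ge\mathbb EY/2$ on average over $\omega$. Since $Y-N_+=N_-$, the regret is at least $\psi n\ge c_0\rho(1-\rho)T$.

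**Part (a).** Let $M=\lceil2\,\mathbb EY\rceil\le3\,\mathbb EY$. Let $X=\min\{M,N_++N_-\}$, and let $X_+$ count the good gambles among the first $X$. We have
$$Y-N_+\ge\max\{0,\ \min\{Y,M\}-X\},\qquad N_-\ge X-X_+.$$
Therefore
$$
(Y-N_+)+N_-\ge\tfrac12\min\{Y,M\}+\big(\tfrac12X-X_+\big). \tag{12}
$$

Consider the first term. The count $Y$ is a sum of $K$ independent copies of a single-episode count $Y_1$. Between two arrivals the process passes through $z$, so $\mathbb E[Y_1(Y_1-1)]\le2(\mathbb EY_1)^2$. It follows that $\mathbb EY^2\le\mathbb EY+2(\mathbb EY)^2\le3(\mathbb EY)^2$. Since $\min\{Y,M\}\ge Y-Y^2/(4M)$,
$$
\mathbb E\min\{Y,M\}\ge\tfrac58\,\mathbb EY. \tag{13}
$$

For the second term, fix the secrets of the other trees. Stop the trajectory after the $M$-th gamble in this tree, or at the end of deployment. Let $\mathbb P_\omega$ be its law. Let $\mathbb P_0$ be its law when all gambles in this tree have the bad outcome distribution. Then $\mathbb P_0$ does not depend on this tree's secret.

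A fixed gamble is good with probability at most $u$ over the secret, where $u=1/A$ if $j=0$ and $u=(I'/(IA))^j$ if $j\ge1$. In both cases $u\le\frac12$. On average over the secret, we thus have
$$\mathbb E_0\big[\tfrac12X-X_+\big]\ge0,\qquad\mathbb E_0X_+\le uM.$$

The relative entropy between the Bernoulli laws with means $w_0$ and $w_0(1+2\Delta)$ is at most $8w_0\Delta^2\le2\Delta^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le2\Delta^2\,\mathbb E_0X_+$. By the inequalities of Pinsker and Jensen, the average TV distance between $\mathbb P_0$ and $\mathbb P_\omega$ is at most $\Delta\sqrt{3u\,\mathbb EY}$. Choose
$$
\Delta=\min\big\{\tfrac12,\ (768\,u\,\mathbb EY)^{-1/2}\big\},
$$
so that this distance is at most $\frac1{16}$.

The variable $\frac12X-X_+$ lies in an interval of length $M$. Its expectation under $\mathbb P_\omega$, averaged over the secret, is therefore at least $-M/16\ge-\frac3{16}\mathbb EY$. By (11)–(13), each tree contributes at least $\psi\,\mathbb EY/8$. The total regret is at least
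$$
\frac{\psi\beta^jn}8=\frac{\gamma(1-\rho)}{64}\min\Big\{\frac{\beta^jn}2,\ \sqrt{\frac{Dn\beta^j}{768\,u}}\Big\}.
$$
For $j=0$, $\beta^j/u=A$. For $j\ge1$, we have $I'/I\le\frac\nu{\nu+\rho}(1+\frac1j)$, so $\beta^j/u\ge\Gamma^j/e$. Since $n\ge\bar n$, the claim follows. ∎

### D.3 Proof of Theorem 3

In this proof, $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $A,\rho,\nu$.

If $\nu=0$, Theorem 1 with $j=1$ gives (a). If $\nu>0$, put $\Gamma_+=\max\{1,\Gamma\}$, so that $\theta=\log(1/\beta)/\log(\Gamma_+/\beta^2)$. Choose
$$
j=\left\lceil\frac{\log(T/L)}{\log(\Gamma_+/\beta^2)}\right\rceil\lesssim\log(T/L).
$$
Since $\nu/2\le\beta\le\nu<1$, we have
$$
\beta^j\asymp(L/T)^\theta,\qquad\Gamma_+^j\,L/T\asymp\beta^{2j}. \tag{14}
$$
Also $\Lambda\le jA\Gamma_+^j$ and $\alpha\le L/T\lesssim\beta^{2j}$. Every term in Theorem 1 is then $\lesssim j^2\beta^jT$, which proves (a).

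For (b), first suppose that $\nu=0$ or $\Gamma\le1$, so that $\theta=\frac12$. Theorem 2(a) with depth zero and $D=\lfloor L/\log A\rfloor$ gives regret $\gtrsim\sqrt{LT}$.

Otherwise, use the depth $j$ chosen above and
$$D=\left\lfloor \frac{L}{j(j+2)\log(A\lceil j/\nu\rceil)}\right\rfloor.$$
For $c$ large enough, $L\ge c\log^3T$ gives $D\ge1$ and $D\gtrsim L/j^3$. Moreover $\beta^j\bar n\gtrsim\sqrt{LT}/j$, so $L\le T/c$ gives $D\le L\le\beta^j\bar n$. Theorem 2(a) and (14) now give regret $\gtrsim\beta^jT/j^2$, as required. ∎

## E Related Works

**The fail state:** The operator $\mathcal T_0$ and the learned dual function are due to Panaganti et al. (2022). Proposition 1 is an elementary consequence of the classical solution of the TV inner problem, and we claim no novelty for it. Lu et al. (2024) identified states unreachable under the nominal model as the obstruction to learning, and Theorem 2(b) is an offline version of their observation. Their hardness result does not conflict with Theorem 1, since their learner never acts in the perturbed model.

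**Memory in robust MDPs:** History dependence can be necessary for non-rectangular uncertainty sets even when the set is known; see Wang and Si (2026). Our set is rectangular and has a stationary optimal policy. Here memory is needed because nominal data cannot identify that policy.

**Techniques:** The update in REH is EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015), applied to trajectory segments as in Kearns et al. (1999). The preference for optimistic candidates is in the spirit of Zhang (2022). Inequality (10) uses slowly changing weights as in Even-Dar et al. (2009). The sign test (4) is the Scheffé test (Devroye and Lugosi, 2001). Trees with a hidden action sequence are standard in lower bounds (Krishnamurthy et al., 2016).

**This work:** The new ingredients are the growing margin of Lemma 4, its combination with a consensus value and running minima, and the decoy labels that make the lower bound match.
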